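\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal{O}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}

\title{HJB equations with gradient constraint and an arbitrary L\'evy operator:\\ strong solutions and interior estimates for Dini data}
\author{Claude}
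\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Dirichlet problem for the Hamilton--Jacobi--Bellman (HJB) equation $\max\{qu-\Gamma u-h,|Du|^{2}-1\}=0$ in any bounded open set, where $q>0$ and $\Gamma$ generates an arbitrary L\'evy process. The L\'evy measure is unrestricted, and the covariance matrix $\sigma$ may be singular or zero. Suppose that $h$ is continuous and that the exterior datum is a subsolution, for instance that it vanishes and $h\geq0$. We prove that there is a unique strong solution, in a sense that reduces to the usual one for $W^{2,p}_{\loc}$ functions with $p>d$, and that $\Gamma u$ is locally bounded. If $h$ is Dini continuous, the second derivatives of $u$ along the range of $\sigma$ are locally bounded; so $u\in C^{1,1}_{\loc}$ when $\sigma$ is positive definite. In dimension $d\geq2$, no weaker modulus of continuity of $h$ is sufficient.
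\end{abstract}

\section{Introduction and main results}

This paper concerns existence, uniqueness and optimal interior regularity for the HJB equation
\begin{equation}\label{hjb}
\begin{cases}
\max\{qu-\Gamma u-h,\ |Du|^{2}-1\}=0,&\text{a.e. in }\set,\\
u=\varphi,&\text{in }\R^{d}\setminus\set,
\end{cases}
\end{equation}
where $\set\subset\R^{d}$ is a bounded open set. The data are the following.
\begin{enumerate}[(i)]
\item A discount rate $q$, a running cost $h:\overline{\set}\to\R$ and an exterior datum $\varphi:\R^{d}\to\R$.
\item The generator of a L\'evy process with triplet $(\gamma,\sigma,\nu)$,
\begin{equation}\label{gen}
\Gamma u(x)=\frac12\tr(\sigma D^{2}u(x))+\langle\gamma,Du(x)\rangle+\int_{\R^{*}}\bigl(u(x+z)-u(x)-\langle Du(x),z\rangle\uno_{\{|z|<1\}}\bigr)\nu(\der z),
\end{equation}
where $\R^{*}=\R^{d}\setminus\{0\}$. For a bounded function $u$ we understand $\Gamma u$ as a distribution; see Section \ref{sec2}.
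\end{enumerate}

For $\nu=0$ and a uniformly elliptic operator, the equation goes back to Evans \cite{evans}, who obtained $W^{2,p}_{\loc}$ solutions, and $C^{1,1}_{\loc}$ solutions for constant leading coefficients. The $C^{1,1}$ theory was extended by Wiegner \cite{wiegner}, Ishii and Koike \cite{ik}, Hynd \cite{hynd}, and Hynd and Mawi \cite{hm}. These works penalize the constraint and differentiate the equation, which requires smooth data. In \cite{hm}, for example, $h$ is Lipschitz for the $W^{2,p}_{\loc}$ estimate and $C^{1,1}$ for the $C^{1,1}_{\loc}$ estimate. Safdari \cite{saf1} treated general convex constraints when the equation does not depend on $x$. Convex or concave solutions can be more regular; see Soner and Shreve \cite{ss} and, for box constraints, Chen and Qian \cite{cq}.

Less is known when there are jumps. Menaldi and Robin \cite{mr} considered Gaussian--Poisson processes in the whole space. Our starting point is the theorem of Moreno-Franco \cite[Thm.~1.1]{moreno}, which gives a unique non-negative solution in $C^{0,1}\cap W^{2,p}_{\loc}$, $d<p<\infty$, with zero boundary values. There $\set$ is a ball, $h\geq0$ is of class $C^{2}$, $\sigma$ is positive definite, $q$ is large, and $\nu$ is a finite measure with a first moment and a H\"older density. Kelbert and Moreno-Franco \cite{km} reached the same regularity for jumps of bounded variation, that is, $\int(1\wedge|z|)\nu(\der z)<\infty$. They work in convex $C^{3,\alpha}$ domains, with any positive discount, $h\in C^{1,\alpha}$, and a uniformly elliptic operator with $C^{1,\alpha}$ coefficients. For elliptic, purely nonlocal operators, Safdari \cite{saf2} proved $C^{1,\alpha}$ regularity.

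We make the following assumptions. Write
\[
\lambda[v]:=\Gamma v-qv+h,
\]
and call $v$ a \emph{subsolution} if it is bounded and $1$-Lipschitz on $\R^{d}$ and $\lambda[v]\geq0$ in $\set$ as a distribution.

\medskip
\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}[(H1)]
\item $h\in C(\overline{\set})$. We denote by $\omega$ a concave modulus of continuity of $h$.
\item $\nu$ is a measure on $\R^{*}$ with $\int(1\wedge|z|^{2})\nu(\der z)<\infty$.
\item $\sigma$ is symmetric and non-negative definite, $\gamma\in\R^{d}$, and $q>0$.
\item $\varphi$ is a subsolution.
\end{enumerate}}

The conditions on $(\gamma,\sigma,\nu)$ say only that it is a L\'evy triplet. Hypothesis (H4) holds if $\varphi=0$ and $h\geq0$. It is also necessary, up to a change of $\varphi$ inside $\set$, since a solution is a subsolution.

Without ellipticity, the almost everywhere formulation does not determine $u$. If $\Gamma=0$ and $h$ is large, it is satisfied by every Lipschitz function with the given exterior values and $|Du|=1$ a.e. in $\set$. We therefore use the descending slope
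\[
|D^{-}u|(x):=\limsup_{y\to x}\frac{(u(x)-u(y))^{+}}{|x-y|}.
\]

\begin{defi}
A \emph{strong solution} of \eqref{hjb} is a subsolution $u$ such that $u=\varphi$ outside $\set$, $\lambda[u]\in L^{1}_{\loc}(\set)$, and
\begin{equation}\label{strong}
\operatorname*{ess\,lim}_{x'\to x}\lambda[u](x')=0\quad\text{at every }x\in\set\text{ with }|D^{-}u|(x)<1.
\end{equation}
\end{defi}

By the theorems of Rademacher and Lebesgue, a strong solution satisfies \eqref{hjb} almost everywhere. Conversely, if $u\in C(\R^{d})\cap W^{2,p}_{\loc}(\set)$, $p>d$, satisfies \eqref{hjb}, then it is a strong solution. Indeed, $\lambda[u]$ vanishes a.e. in the open set $\{|Du|<1\}$, and one sees that $u$ is $1$-Lipschitz by cutting a segment at its first and last points outside $\set$.

Let $\delta(x):=\dist(x,\R^{d}\setminus\set)$ and $\|\Gamma\|:=|\gamma|+\tr\sigma+\int(1\wedge|z|^{2})\nu(\der z)$. In the two theorems below, $C$ depends only on $d$ and on upper bounds for $\|\Gamma\|$, $q$, $\|h\|_{\infty}$, $\|\varphi\|_{\infty}$ and $\diam\set$.

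\begin{teor}\label{T1}
Under (H1)--(H4), problem \eqref{hjb} has exactly one strong solution $u$. It satisfies $u\geq\varphi$ and
\begin{equation}\label{LS1}
0\leq\lambda[u]\leq C/\delta\quad\text{a.e. in }\set.
\end{equation}
For a.e. $x\in\set$ there is $y\in\R^{d}$ such that
\begin{equation}\label{LS2}
u(x)=u(y)+|x-y|,\qquad\text{and either }y\notin\set\ \text{ or }\ \lambda[u](x)\leq h(x)-h(y).
\end{equation}
If $\sigma$ is positive definite, then $u\in W^{2,p}_{\loc}(\set)$ for all $p<\infty$.
\end{teor}

\begin{teor}\label{T2}
Assume (H1)--(H4) and $\int_{0}^{1}\omega(r)\frac{\der r}{r}<\infty$. Then the distribution $\sigma^{1/2}D^{2}u\,\sigma^{1/2}$ is a locally bounded function in $\set$, and
\begin{equation}\label{C11}
\bigl|\sigma^{1/2}D^{2}u(x)\,\sigma^{1/2}\bigr|\leq\frac{C}{\delta(x)}\biggl(1+\int_{0}^{1}\frac{\omega(r)}{r}\der r\biggr)\quad\text{for a.e. }x\in\set.
\end{equation}
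\end{teor}

In particular, for Dini data the differential and integral parts of $\Gamma u$ are each locally bounded. In the elliptic case we obtain the following.

\begin{coro}\label{cor}
Let $\set$ be any bounded open set, $\nu$ any L\'evy measure, $\sigma$ positive definite, $q>0$ and $\varphi=0$. Let $h\geq0$ be Dini continuous on $\overline{\set}$ and let $p>d$. Then \eqref{hjb} has a unique solution in $C(\R^{d})\cap W^{2,p}_{\loc}(\set)$. It is non-negative and belongs to $C^{0,1}(\R^{d})\cap C^{1,1}_{\loc}(\set)$.
\end{coro}

Theorem \ref{T2} is sharp in four respects. The examples are given in the appendix.

\begin{prop}\label{sharp}
Let $d\geq2$, $\nu=0$, $\gamma=0$ and $q=1$.
\begin{enumerate}[(i)]
\item Let $\Gamma=\Delta$, $\set=B_{1}$ and $\varphi=0$. For each concave modulus $\omega$ with $\int_{0}^{1}\omega(r)\frac{\der r}{r}=\infty$, there is $h\geq0$ with modulus $\omega$ for which $u\notin C^{1,1}_{\loc}(\set)$.
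\item For the same $\Gamma$, $\set$ and $\varphi$, there is a smooth $h>0$ for which $u\notin C^{2}(\set)$.
\item If a vector $e$ is not in the range of $\sigma$, there is a strong solution with $h=0$ whose second derivative in the direction $e$ is not a function.
\item In general, $1/\delta$ cannot be replaced by $o(1/\delta)$ in \eqref{LS1} or \eqref{C11}.
\end{enumerate}
\end{prop}

Thus, for L\'evy operators, the restrictions of \cite{moreno,km} on the jumps, the diffusion and the domain are not needed, and the running cost need only be continuous. In the elliptic case, $W^{2,p}_{\loc}$ improves to the optimal class $C^{1,1}_{\loc}$ under the condition on $h$ that the Poisson equation already requires. Our proofs use the translation invariance of $\Gamma$ and of the constraint. They do not cover the variable coefficients of \cite{km} or the fully nonlinear operators of \cite{hm}.

\begin{rem}
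As in \cite{km}, we prescribe $u$ outside $\set$. In \cite{moreno} the integral acts instead on an extension $E(u)$ of $u$. Theorem \ref{T2} improves that result as well. The solution found there, extended by zero, is a strong solution of \eqref{hjb} for an operator without jumps, with discount $q+\nu(\R^{*})$ and the Lipschitz running cost $h+\int E(u)(\cdot+z)\nu(\der z)$. Hence it belongs to $C^{1,1}_{\loc}$.
\end{rem}

We do not use a penalization. The basic observation is that if $u$ is $1$-Lipschitz and $u(x)=u(y)+|x-y|$, then
\begin{equation}\label{transl}
u(x+z)-u(x)\leq u(y+z)-u(y)\quad\text{for all }z\in\R^{d}.
\end{equation}
So any L\'evy operator applied to $u$ is at least as large at $y$ as at $x$. This device comes from impulse control \cite{cf,dgw}. A related monotonicity of the Hessian along characteristics is used in \cite{saf1}. Applied to Dynkin's approximation of $\Gamma$, \eqref{transl} gives \eqref{LS2}, an inequality of Lewy--Stampacchia type. For Theorem \ref{T2} we apply it to two families of bounded L\'evy operators, which measure a second derivative at scale $\sqrt t$ from above and from below, and we prove a maximum principle in the variables $(t,x)$.

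Some other ingredients have precedents. That second order estimates for a Gaussian part survive the addition of an independent process appears, for linear equations, in Krylov and Priola \cite{kp}. One of our two families rests on the inequality $p_{t}''\geq-p_{t}/t$ for the heat kernel, the simplest case of Hamilton's Harnack estimate \cite{ham}. For obstacle problems, $C^{1,1}$ regularity with Dini data is known by other methods; see \cite{als}. The uniqueness proof uses the familiar multiplication by a factor close to one, as in \cite{hm,moreno}.

\subsection{Probabilistic interpretation}

Let $Y$ be a L\'evy process with generator $\Gamma$ and $Y_{0}=0$; see \cite{sato}. A controller adds an adapted process $L$ of bounded variation, and the state $X_{t}=x+Y_{t}+L_{t}$ is stopped at its exit time $\tau_{\set}$ from $\set$. Formally, \eqref{hjb} is the dynamic programming equation for the minimization of
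\[
\E\biggl[\int_{[0,\tau_{\set}]}\exp(-qt)\bigl(h(X_{t})\der t+\der|L|_{t}\bigr)+\exp(-q\tau_{\set})\varphi(X_{\tau_{\set}})\biggr].
\]
The relation $u(x)=u(y)+|x-y|$ means that an immediate push from $x$ to $y$ is optimal. Then \eqref{LS2} bounds the rate of loss from waiting at $x$ by the running cost that such a push saves. This interpretation serves only as motivation and is not used in the proofs.

We write $B_{r}$ for the open ball of radius $r$ centred at the origin. The space $C^{2}_{b}$ consists of the $C^{2}$ functions on $\R^{d}$ that are bounded together with their first and second derivatives; its norm is $\|\cdot\|_{C^{2}}$. The symbol $O(a)$ denotes a function bounded in absolute value by $Ca$. By McShane's formula and truncation, a bounded function with a concave modulus of continuity extends to $\R^{d}$ with the same bound and modulus. We extend $h$ in this way.

Section \ref{sec2} collects properties of $\Gamma$ and introduces the two families of operators. Section \ref{sec3} solves approximating Dirichlet problems. The theorems are proved in Section \ref{sec4}. The appendix contains the proofs of Lemma \ref{gauss} and Proposition \ref{sharp}.

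\section{Properties of the integro-differential operator}\label{sec2}

Let $\Gamma^{*}$ be the generator of $-Y$. If $\phi\in C_{c}^{\infty}(\R^{d})$, then $\Gamma^{*}\phi\in L^{1}(\R^{d})$. For $v\in L^{\infty}(\R^{d})$ we define $\Gamma v$ as the distribution $\phi\mapsto\int v\,\Gamma^{*}\phi$. It agrees with \eqref{gen} on any open set where $v\in W^{2,p}_{\loc}$, and it is stable under bounded a.e. convergence of $v$.

The \emph{average} by a random vector $Z$ is the operator $g\mapsto\E g(\cdot+Z)$. Averages preserve bounded continuous functions and, by Fubini's theorem, inequalities that hold a.e. They commute with one another and with $\Gamma$.

For $\phi\in C^{2}_{b}$ we have $\|\Gamma\phi\|_{\infty}\leq C(d)\|\Gamma\|\|\phi\|_{C^{2}}$. Dynkin's formula states that, for every bounded stopping time $\tau$,
\begin{equation}\label{dynkin}
\E\phi(x+Y_{\tau})-\phi(x)=\E\int_{0}^{\tau}\Gamma\phi(x+Y_{t})\,\der t.
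\end{equation}

\begin{lema}\label{product}
If $v$ is bounded and Lipschitz and $\eta\in C^{\infty}_{c}(\R^{d})$, then
\[
\Gamma(\eta v)=\eta\Gamma v+v\Gamma\eta+\langle\sigma D\eta,Dv\rangle+\int_{\R^{*}}(\eta(\cdot+z)-\eta)(v(\cdot+z)-v)\,\nu(\der z).
\]
\end{lema}

\begin{proof}
For smooth $v$ this follows from \eqref{gen}. In general, mollify $v$ and use dominated convergence; the last integrand is bounded by a multiple of $1\wedge|z|^{2}$.
\end{proof}

\begin{lema}\label{cone}
Let $v$ be bounded and $l=|x-y|>0$. Suppose that $v(x+z)\leq v(y)+|x+z-y|$ for $|z|\leq1$, with equality at $z=0$. Then there is $\phi\in C^{2}_{b}$ such that
\[
\phi(0)=0,\qquad v(x+z)-v(x)\leq\phi(z)\ \text{ for all }z\in\R^{d},\qquad\|\phi\|_{C^{2}}\leq C(d)\bigl(1+\|v\|_{\infty}+1/l\bigr).
\]
\end{lema}

\begin{proof}
We have $|x-y+z|-l\leq\psi(z):=\langle x-y,z\rangle/l+|z|^{2}/(2l)$. Take $\phi=\chi\psi+2(1-\chi)\|v\|_{\infty}$, where $\chi\in C^{\infty}_{c}(B_{1})$, $0\leq\chi\leq1$ and $\chi(0)=1$.
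\end{proof}

Now fix $e\in\R^{d}$ with $e\otimes e\leq\sigma$, and write $\partial:=\langle e,D\rangle$. In law, $Y_{t}=W_{t}e+Y'_{t}$, where $W$ is a standard real Brownian motion and $Y'$ is an independent L\'evy process with triplet $(\gamma,\sigma-e\otimes e,\nu)$. Let $p_{t}$ be the density of $W_{t}$ and $P_{t}$ the average by $Y_{t}$. We also use the averages
\[
\overline{P}_{t}:=\frac1t\int_{0}^{t}P_{r}\,\der r,\qquad R_{t}:=\frac1t\int_{0}^{\infty}\exp(-r/t)P_{r}\,\der r.
\]
For $0<t\leq1$ we choose a pair $(\xi,T)$, independent of $Y'$, in one of two ways:
\begin{itemize}
\item[$(+)$] $T=t$, and $\xi$ has the probability density $z^{2}p_{t}(z)/t$;
\item[$(-)$] $T$ is exponential with mean $t$, independent of $W$, and $\xi=W_{T/2}$.
\end{itemize}
In both cases $\E\xi=0$ and $\E\xi^{2}\leq3t$. For $b>0$, let $Q_{t,b}$ be the average by $\sqrt b\,\xi e+Y'_{T}$, and let $Q_{t}:=Q_{t,1}$. Case $(+)$ will give an upper bound for $\partial^{2}u$, and case $(-)$ a lower bound.

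\begin{lema}\label{gauss}
Let $v$ be Lipschitz on $\R^{d}$, and suppose that $\|\Gamma\|$, $\|v\|_{\infty}$ and $\|\Gamma v\|_{\infty}$ are at most $\Lambda$. Set
\[
V_{t}:=\frac{Q_{t}v-v}{t},\qquad0<t\leq1.
\]
The following statements hold, with constants that depend only on $d$ and $\Lambda$.
\begin{enumerate}[(i)]
\item $\|Q_{t}\phi-\phi\|_{\infty}\leq Ct\|\phi\|_{C^{2}}$ for $\phi\in C^{2}_{b}$. Each of $\overline{P}_{t}$, $R_{t}$, $Q_{t}$, $R_{t}Q_{t}$ is the average by a vector $Z$ with $\E(1\wedge|Z|)\leq C\sqrt t$. The event $\mathcal{B}:=\{2|\xi e|+|Y'_{T}|\geq1\}$ satisfies $\E[(1+|\xi|)\uno_{\mathcal{B}}]\leq Ct$.
\item $V_{t}=\partial^{2}P_{t}v+O(1)$ in case $(+)$, and $V_{t}=-\frac14\partial^{2}P_{t}v+O(1)$ in case $(-)$. In both cases $\|V_{t}\|_{\infty}\leq C\log(2/t)$.
\item For each $\kappa\in[0,\frac12]$ there is $b$ with $|1-\sqrt b|\leq\kappa$ and $t^{-1}(Q_{t,b}v-v)=(1-\kappa)V_{t}+O(\kappa)$.
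\item $V_{t}-R_{t}V_{t}=R_{t}\Gamma v-R_{t}Q_{t}\Gamma v$ a.e.
\item For $t<t'\leq1$,
\[
V_{t}-V_{t'}=\int_{t}^{t'}(\overline{P}_{r}-Q_{r})\Gamma v\,\frac{\der r}{r}\ \text{ a.e. in case }(+),\qquad
V_{t}-V_{t'}=\int_{t}^{t'}(V_{r}-Q_{r}V_{r})\,\frac{\der r}{r}\ \text{ in case }(-).
\]
In particular, $t\mapsto V_{t}$ is continuous in the uniform norm.
\item If $g\geq0$, then $\overline{P}_{t}g\leq3R_{t}g$. In case $(-)$ we also have $Q_{t}g\leq\sqrt2\,R_{t}g$.
\end{enumerate}
\end{lema}

The proof is a computation with Gaussian kernels and is given in the appendix.

\section{Non-linear Dirichlet problems}\label{sec3}

\subsection{Non-linear Dirichlet problem with a bounded operator}

For $\eps\in(0,1)$ let $\tau:=\eps\wedge\inf\{t:|Y_{t}|>\eps\}$ and $m:=\E\tau$. Since $Y$ is right continuous, $m>0$. Define
\[
\Gamma_{\eps}v:=\frac{\E v(\cdot+Y_{\tau})-v}{m},\qquad A_{\eps}v:=\frac1m\E\int_{0}^{\tau}v(\cdot+Y_{t})\,\der t.
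\]
The operator $A_{\eps}$ is the average by a vector with values in $\overline{B_{\eps}}$. By \eqref{dynkin} and mollification,
\begin{equation}\label{geps}
\Gamma_{\eps}v=A_{\eps}\Gamma v=\Gamma A_{\eps}v
\end{equation}
as distributions, for every bounded continuous $v$. Put
\[
\set_{\eps}:=\{\delta>\eps\},\qquad h_{\eps}:=h+\omega(\eps)+q\eps,\qquad\lambda_{\eps}[v]:=\Gamma_{\eps}v-qv+h_{\eps}.
\]
Since $\Gamma\varphi\geq q\varphi-h$ in $\set$, it follows from \eqref{geps} that
\begin{equation}\label{subeps}
\lambda_{\eps}[\varphi]\geq0\quad\text{in }\set_{\eps}.
\end{equation}

\begin{lema}\label{approx}
There is a $1$-Lipschitz function $u^{\eps}\geq\varphi$ such that $u^{\eps}=\varphi$ outside $\set_{\eps}$ and $\lambda_{\eps}[u^{\eps}]\geq0$ in $\set_{\eps}$. Moreover, for each $x$ there is $y$ such that
\begin{equation}\label{target}
u^{\eps}(x)=u^{\eps}(y)+|x-y|,\qquad\text{and either }y\notin\set_{\eps}\ \text{ or }\ \lambda_{\eps}[u^{\eps}](y)=0.
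\end{equation}
\end{lema}

\begin{proof}
Let $\mathcal{X}$ be the set of $1$-Lipschitz functions $v\geq\varphi$ that equal $\varphi$ outside $\set_{\eps}$. It is complete in the uniform norm. For $v\in\mathcal{X}$, let $Sv:=\varphi$ outside $\set_{\eps}$ and
\[
Sv:=\frac{\E v(\cdot+Y_{\tau})+mh_{\eps}}{1+qm}=v+\frac{m}{1+qm}\lambda_{\eps}[v]\quad\text{in }\set_{\eps}.
\]
By \eqref{subeps}, $Sv\geq S\varphi\geq\varphi$. In particular, the bounded function $Sv$ is lower semicontinuous, and we may define
\[
\mathcal{T}v(x):=\min_{y\in\R^{d}}\{Sv(y)+|x-y|\}.
\]
This function is $1$-Lipschitz and $\varphi\leq\mathcal{T}v\leq Sv$. Hence $\mathcal{T}$ maps $\mathcal{X}$ into itself, and it is a contraction with constant $1/(1+qm)$. Let $u^{\eps}$ be its fixed point. The inequality $u^{\eps}\leq Su^{\eps}$ means that $\lambda_{\eps}[u^{\eps}]\geq0$ in $\set_{\eps}$. If $y$ attains the minimum for $x$, then
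\[
u^{\eps}(x)=Su^{\eps}(y)+|x-y|\geq u^{\eps}(y)+|x-y|\geq u^{\eps}(x).
\]
So equality holds throughout and $Su^{\eps}(y)=u^{\eps}(y)$, which gives \eqref{target}.
\end{proof}

\subsection{Some properties of the approximate solutions}

Note that $\|u^{\eps}\|_{\infty}\leq\|\varphi\|_{\infty}+\diam\set$.

\begin{lema}\label{LSeps}
Let $x\in\set_{\eps}$ and let $y$ be as in \eqref{target}. If $y\in\set_{\eps}$, then $\lambda_{\eps}[u^{\eps}](x)\leq h(x)-h(y)$. In every case, $\lambda_{\eps}[u^{\eps}](x)\leq C/(\delta(x)-\eps)$, with $C$ as in Theorem \ref{T1}.
\end{lema}

\begin{proof}
By \eqref{transl}, $\Gamma_{\eps}u^{\eps}(x)\leq\Gamma_{\eps}u^{\eps}(y)$. If $y\in\set_{\eps}$, then $\lambda_{\eps}[u^{\eps}](y)=0$, and therefore
\[
\lambda_{\eps}[u^{\eps}](x)\leq h(x)-h(y)-q|x-y|.
\]
Both claims follow in this case, since $\delta$ is bounded. If $y\notin\set_{\eps}$, then $|x-y|\geq\delta(x)-\eps$. With $\phi$ from Lemma \ref{cone}, \eqref{geps} gives
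\[
\Gamma_{\eps}u^{\eps}(x)\leq\Gamma_{\eps}\phi(0)\leq\|\Gamma\phi\|_{\infty}\leq C\bigl(1+|x-y|^{-1}\bigr).\qedhere
\]
\end{proof}

\section{Existence, uniqueness and regularity for the HJB equation}\label{sec4}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}[Existence]
By the Arzel\`a--Ascoli theorem, $u^{\eps}\to u$ uniformly on $\R^{d}$ along a sequence $\eps\to0$, to which we restrict ourselves. The limit is $1$-Lipschitz, $u\geq\varphi$, and $u=\varphi$ outside $\set$. Since $A_{\eps}u^{\eps}\to u$ uniformly, \eqref{geps} shows that $\lambda_{\eps}[u^{\eps}]\to\lambda[u]$ as distributions. Lemmas \ref{approx} and \ref{LSeps} then give \eqref{LS1}.

For $x\in\set$ define
\[
\lambda^{*}(x):=\limsup_{\eps\to0,\ x'\to x}\lambda_{\eps}[u^{\eps}](x').
\]
This function is upper semicontinuous, and $\lambda[u]\leq\lambda^{*}$ a.e. by Fatou's lemma. Fix $x\in\set$. Along a subsequence, choose $x_{\eps}\to x$ with $\lambda_{\eps}[u^{\eps}](x_{\eps})\to\lambda^{*}(x)$, and let $y_{\eps}$ correspond to $x_{\eps}$ in \eqref{target}. As $|x_{\eps}-y_{\eps}|\leq2\|u^{\eps}\|_{\infty}$, we may assume that $y_{\eps}\to y$. Then $u(x)=u(y)+|x-y|$. If $y\in\set$, then $y_{\eps}\in\set_{\eps}$ for small $\eps$, and Lemma \ref{LSeps} gives $\lambda^{*}(x)\leq h(x)-h(y)$. This proves \eqref{LS2}.

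If $y\neq x$, then $u$ decreases with slope one along the segment from $x$ to $y$. Hence $|D^{-}u|(x)<1$ forces $y=x$ and $\lambda^{*}(x)=0$. Property \eqref{strong} now follows from the upper semicontinuity of $\lambda^{*}$.
\end{proof}

\begin{proof}[Uniqueness]
It suffices to show that $v\leq u$ whenever $u$ is a strong solution and $v$ is a subsolution with the same exterior values. Suppose that $\sup(v-u)=2c>0$. Choose $\theta\in(0,1)$ so close to $1$ that $w:=\theta v-u$ satisfies
\[
\sup w>c,\qquad w\leq c/2\ \text{ outside }\set,\qquad(1-\theta)\|h\|_{\infty}<qc.
\]
The mollifications $w_{k}$ of $w$ converge uniformly to $w$. For large $k$ they attain their maximum over $\R^{d}$ at points $x_{k}$, and $\Gamma w_{k}(x_{k})\leq0$. Along a subsequence, $x_{k}$ tends to a maximum point $x_{0}\in\set$ of $w$. For every $y$,
\[
u(x_{0})-u(y)\leq\theta(v(x_{0})-v(y))\leq\theta|x_{0}-y|,
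\]
so \eqref{strong} applies at $x_{0}$. In $\set$ we have
\[
\Gamma w=qw+\theta\lambda[v]-\lambda[u]+(1-\theta)h\geq qw-\lambda[u]-(1-\theta)\|h\|_{\infty}.
\]
We mollify this inequality, evaluate it at $x_{k}$ and let $k\to\infty$. This gives $0\geq qw(x_{0})-(1-\theta)\|h\|_{\infty}>0$, a contradiction.
\end{proof}

\begin{proof}[Regularity]
Let $\sigma$ be positive definite, $1<p<\infty$, and $v=\eta u$ with $\eta\in C_{c}^{\infty}(\set)$. By Lemma \ref{product} and \eqref{LS1}, $\Gamma v$ is bounded. Outside a bounded set it equals $\int_{\{|z|\geq1\}}v(\cdot+z)\nu(\der z)$, so $\Gamma v\in L^{p}(\R^{d})$. For the mollifications $v_{k}$ of $v$, the Calder\'on--Zygmund inequality \cite[Cor.~9.10]{gt} and Minkowski's inequality give
\[
c\|D^{2}v_{k}\|_{L^{p}}\leq\bigl\|\tfrac12\tr(\sigma D^{2}v_{k})\bigr\|_{L^{p}}\leq\|\Gamma v\|_{L^{p}}+\|D^{2}v_{k}\|_{L^{p}}\int_{\{|z|<r\}}|z|^{2}\nu(\der z)+C_{r}\|v\|_{W^{1,p}}
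\]
for every $r\in(0,1)$, with $c=c(d,p,\sigma)>0$. For small $r$ the middle term on the right is absorbed. Hence $v\in W^{2,p}(\R^{d})$.
\end{proof}

\subsection{An estimate for the second derivatives}

The next proposition is the main step towards Theorem \ref{T2}. Its last assumption is a local form of \eqref{LS2}.

\begin{prop}\label{key}
Let $v,f:\R^{d}\to\R$ be such that $\|\Gamma\|$, $\|v\|_{\infty}$, $\Lip(v)$, $\|\Gamma v\|_{\infty}$ and $\|f\|_{\infty}$ are at most $\Lambda$. Let $f$ have a concave modulus of continuity $\omega_{f}$ that satisfies the Dini condition. Assume that:
\begin{enumerate}[(a)]
\item $v$ is $1$-Lipschitz in $B_{3}$, and $\lambda:=\Gamma v+f\geq0$ a.e. in $B_{3}$;
\item for a.e. $x\in B_{1}$ there is $y$ with $|x-y|\leq1$ such that
\[
v(x)=v(y)+|x-y|\qquad\text{and}\qquad\lambda(x)\leq f(x)-f(y)+\Lambda|x-y|.
\]
\end{enumerate}
If $e\otimes e\leq\sigma$ and $\partial=\langle e,D\rangle$, then
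\[
\|\partial^{2}v\|_{L^{\infty}(B_{1/2})}\leq C(d,\Lambda)\biggl(1+\int_{0}^{1}\frac{\omega_{f}(r)}{r}\der r\biggr).
\]
\end{prop}

In the rest of this subsection the assumptions of the proposition are in force, and constants depend only on $d$ and $\Lambda$. We set $\lambda:=0$ outside $B_{3}$. We fix one of the cases $(+)$, $(-)$, and let $V_{t}$ be as in Lemma \ref{gauss}. The first lemma strengthens \eqref{transl} by a gain that will compensate for a cutoff function.

\begin{lema}\label{riccati}
Let $x\in B_{1}$, $0<l=|x-y|\leq1$ and $v(x)=v(y)+l$. For $0<t\leq1$ and $0\leq\kappa\leq\frac12$,
\begin{equation}\label{ric}
V_{t}(x)\leq\frac Cl\qquad\text{and}\qquad V_{t}(x)\leq(1-\kappa)V_{t}(y)+C\Bigl(l+\kappa+\frac{\kappa^{2}}{l}\Bigr).
\end{equation}
\end{lema}

\begin{proof}
With $\phi$ from Lemma \ref{cone}, Lemma \ref{gauss}(i) gives $V_{t}(x)\leq t^{-1}(Q_{t}\phi-\phi)(0)\leq C/l$.

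For the second inequality take $b$ from Lemma \ref{gauss}(iii). Outside the event $\mathcal{B}$, the points $x+\xi e+Y'_{T}$ and $y+\sqrt b\,\xi e+Y'_{T}$ both lie in $B_{3}$. Hence
\[
v(x+\xi e+Y'_{T})-v(y+\sqrt b\,\xi e+Y'_{T})\leq|x-y+(1-\sqrt b)\xi e|+C(l+\kappa|\xi|)\uno_{\mathcal{B}}.
\]
Since $\E\xi=0$ and $\E\xi^{2}\leq3t$, the first term on the right has expectation at most $(l^{2}+3t\kappa^{2}|e|^{2})^{1/2}\leq l+Ct\kappa^{2}/l$. By Lemma \ref{gauss}(i),
\[
Q_{t}v(x)-Q_{t,b}v(y)\leq l+Ct\bigl(l+\kappa+\kappa^{2}/l\bigr).
\]
Subtract $v(x)-v(y)=l$, divide by $t$, and use Lemma \ref{gauss}(iii).
\end{proof}

Let $\zeta(x):=(1-|x|)^{+}$. For a constant $K\geq6\Lambda$, define
\[
\Phi_{t}:=\zeta V_{t}-2f,\qquad M(t):=\max\Bigl\{K,\ \sup_{\R^{d}}\Phi_{t}\Bigr\}.
\]

\begin{lema}\label{deficit}
If $K=K(d,\Lambda)$ is large enough, then for each $t\in(0,1]$,
\begin{equation}\label{defic}
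\Phi_{t}+2\lambda\leq M(t)\quad\text{a.e. in }\R^{d}.
\end{equation}
\end{lema}

\begin{proof}
It suffices to consider points $x$ where $\Phi_{t}(x)+2\lambda(x)>K$. As $|f|\leq\Lambda$ and $\lambda\leq2\Lambda$, we then have $\zeta(x)V_{t}(x)>K-6\Lambda$. In particular $x\in B_{1}$. Discarding a null set, let $y$ be given by (b), and put $l=|x-y|$. If $l=0$, then $\lambda(x)=0$ and \eqref{defic} holds at $x$.

Suppose that $l>0$ and set $\kappa:=2l/\zeta(x)\geq l$. By the first inequality in \eqref{ric}, $\kappa\leq C/(K-6\Lambda)$, which is at most $\frac12$ for large $K$. Since $\zeta(x)\kappa^{2}/l=2\kappa$, the second inequality gives
\[
\zeta(x)V_{t}(x)\leq(1-\kappa)\zeta(x)V_{t}(y)+C\kappa.
\]
For large $K$ this implies $\zeta(x)V_{t}(y)\geq K/2$. Moreover, $(1-\frac\kappa2)\zeta(x)=\zeta(x)-l\leq\zeta(y)$. Therefore, after increasing $K$ once more,
\[
\zeta(x)V_{t}(x)\leq\zeta(y)V_{t}(y)-\frac{\kappa K}{4}+C\kappa\leq\zeta(y)V_{t}(y)-2\Lambda l.
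\]
By (b), $2\lambda(x)-2f(x)\leq-2f(y)+2\Lambda l$. Adding the two inequalities, we get $\Phi_{t}(x)+2\lambda(x)\leq\Phi_{t}(y)\leq M(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $K$ as in Lemma \ref{deficit}, and let $\beta(t):=\omega_{f}(\sqrt t)+\sqrt t\log(2/t)$. We shall prove that
\begin{equation}\label{dini}
\liminf_{t'\downarrow t}\frac{M(t')-M(t)}{t'-t}\geq-C\,\frac{\beta(t)}{t}\qquad\text{for }0<t<1.
\end{equation}
This is clear if $M(t)=K$. Otherwise $\Phi_{t}$ attains the value $M(t)$ at some $x_{0}\in B_{1}$, because $\Phi_{t}\leq2\Lambda$ outside $B_{1}$. Let $\Psi:=M(t)-\Phi_{t}$. This function is bounded, continuous and non-negative, $\Psi(x_{0})=0$, and by \eqref{defic}
\begin{equation}\label{half}
0\leq\lambda\leq\tfrac12\Psi\quad\text{a.e. in }\R^{d}.
\end{equation}

\emph{Step 1: error terms.} The function $\tilde f:=\lambda-\Gamma v$ is bounded by $\Lambda$ and equals $f$ in $B_{3}$. For $x\in B_{1}$, both $|f(x+z)-f(x)|$ and $|\tilde f(x+z)-f(x)|$ are at most $\omega_{f}(1\wedge|z|)+2\Lambda(1\wedge|z|)$. Let $0<r\leq1$, and let $\mu_{r}$ be any of $\overline{P}_{r}$, $R_{r}$, $Q_{r}$, $R_{r}Q_{r}$. Lemma \ref{gauss}(i) and Jensen's inequality give
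\begin{equation}\label{err1}
\mu_{r}f=f+O(\beta(r))\ \text{ in }B_{1},\qquad\mu_{r}\Gamma v=\mu_{r}\lambda-f+O(\beta(r))\ \text{ a.e. in }B_{1}.
\end{equation}
Next, $|\zeta(x+z)-\zeta(x)|\leq1\wedge|z|$ and $\|V_{t}\|_{\infty}\leq C\log(2/t)$, so $\mu_{t}(\zeta V_{t})=\zeta\mu_{t}V_{t}+O(\beta(t))$. Since $\mu_{t}\Psi(x_{0})=(\Phi_{t}-\mu_{t}\Phi_{t})(x_{0})$, we obtain
\begin{equation}\label{err2}
\mu_{t}\Psi(x_{0})=\zeta(x_{0})\,(V_{t}-\mu_{t}V_{t})(x_{0})+O(\beta(t)).
\end{equation}

\emph{Step 2: the average of $\Psi$ at $x_{0}$ is small.} By Lemma \ref{gauss}(iv), \eqref{err1} and \eqref{half},
\[
V_{t}-R_{t}V_{t}\leq R_{t}\lambda-R_{t}Q_{t}\lambda+C\beta(t)\leq\tfrac12R_{t}\Psi+C\beta(t)\quad\text{a.e. in }B_{1}.
\]
The first and last expressions are continuous, so the inequality between them holds at $x_{0}$. As $0\leq\zeta\leq1$, \eqref{err2} gives $R_{t}\Psi(x_{0})\leq\frac12R_{t}\Psi(x_{0})+C\beta(t)$. Thus
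\begin{equation}\label{small}
R_{t}\Psi(x_{0})\leq C\beta(t).
\end{equation}

\emph{Step 3: change of scale.} In case $(+)$, Lemma \ref{gauss}(v), \eqref{err1} and \eqref{half} give
\[
V_{t}-V_{t'}\leq\int_{t}^{t'}\bigl(\tfrac12\overline{P}_{r}\Psi+C\beta(r)\bigr)\frac{\der r}{r}
\]
a.e. in $B_{1}$, and hence at $x_{0}$ by continuity. The integrand at $x_{0}$ is continuous in $r$. Also, $\overline{P}_{t}\Psi(x_{0})\leq3R_{t}\Psi(x_{0})\leq C\beta(t)$ by Lemma \ref{gauss}(vi) and \eqref{small}.

In case $(-)$, Lemma \ref{gauss}(v) and (vi), together with \eqref{err2} and \eqref{small}, give
\[
-t\,\zeta(x_{0})\frac{\der}{\der t}V_{t}(x_{0})=\zeta(x_{0})(V_{t}-Q_{t}V_{t})(x_{0})\leq\sqrt2\,R_{t}\Psi(x_{0})+C\beta(t)\leq C\beta(t).
\]

In both cases, therefore,
\[
\limsup_{t'\downarrow t}\frac{\Phi_{t}(x_{0})-\Phi_{t'}(x_{0})}{t'-t}\leq C\,\frac{\beta(t)}{t}.
\]
Since $M(t)=\Phi_{t}(x_{0})$ and $M(t')\geq\Phi_{t'}(x_{0})$, this proves \eqref{dini}.

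\emph{Step 4: conclusion.} By Lemma \ref{gauss}, $M$ is continuous on $(0,1]$ and $M(1)\leq C$. Hence \eqref{dini} implies
\[
M(t)\leq C+C\int_{0}^{1}\frac{\beta(r)}{r}\der r\leq CJ,\qquad J:=1+\int_{0}^{1}\frac{\omega_{f}(r)}{r}\der r.
\]
So $V_{t}\leq CJ$ in $B_{1/2}$ for all $t\in(0,1]$. By Lemma \ref{gauss}(ii), case $(+)$ gives $\partial^{2}P_{t}v\leq CJ$ in $B_{1/2}$, and case $(-)$ gives $\partial^{2}P_{t}v\geq-CJ$ there. As $t\to0$, $P_{t}v\to v$ uniformly, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
Fix $x_{0}\in\set$. After a translation, $x_{0}=0$. Let $\rho:=\min\{1,\delta(0)/6\}$ and $\tilde u(x):=(u(\rho x)-u(0))/\rho$. The generator $\tilde\Gamma$ of the process $\rho^{-1}Y_{\rho^{2}t}$ has covariance matrix $\sigma$, L\'evy measure $\tilde\nu=\rho^{2}\nu(\rho\,\cdot)$, and drift $\rho\gamma-\rho\int_{\{\rho\leq|z|<1\}}z\,\nu(\der z)$. Thus $\|\tilde\Gamma\|\leq2\|\Gamma\|$. The function $\tilde u$ is $1$-Lipschitz, and for all $x$,
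\begin{equation}\label{tail}
\int_{\{|z|\geq1\}}|\tilde u(x+z)-\tilde u(x)|\,\tilde\nu(\der z)\leq\rho\int_{\{|z|\geq\rho\}}\min\{|z|,2\|u\|_{\infty}\}\,\nu(\der z)\leq C.
\end{equation}
Also $\tilde\Gamma\tilde u(x)=\rho\,(\Gamma u)(\rho x)$, so $|\tilde\Gamma\tilde u|\leq C$ in $B_{5}$ by \eqref{LS1}.

Fix $\eta\in C_{c}^{\infty}(B_{5})$ with $\eta=1$ in $B_{4}$, and let $v:=\eta\tilde u$. By Lemma \ref{product} and \eqref{tail}, the quantities $\|v\|_{\infty}$, $\Lip(v)$ and $\|\tilde\Gamma v\|_{\infty}$ are at most $C$. In $B_{3}$ we have $\tilde\Gamma v=\lambda-f$, where
\[
\lambda(x):=\rho\,\lambda[u](\rho x)\geq0,\qquad f(x):=\rho h(\rho x)-\rho qu(\rho x)+\int_{\{|z|\geq1\}}(\tilde u-v)(x+z)\,\tilde\nu(\der z).
\]
In $B_{3}$, the last two terms of $f$ are bounded by $C$ and have Lipschitz constant at most $C$. We extend $f$ to $\R^{d}$ with the same bound and with modulus $\omega_{f}(r)=\omega(r)+Cr$. Assumption (a) of Proposition \ref{key} then holds for $\tilde\Gamma$.

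To check (b), take $x\in B_{1}$ outside a null set, and let $\rho y$ be the point given by \eqref{LS2} for $\rho x$. Then $\tilde u(x)=\tilde u(y)+|x-y|$. If $|x-y|\leq1$, then $\rho y\in\set$, and
\[
\lambda(x)\leq\rho h(\rho x)-\rho h(\rho y)\leq f(x)-f(y)+C|x-y|.
\]
If $|x-y|>1$, replace $y$ by the point of the segment $[x,y]$ at distance one from $x$. The identity $\tilde u(x)=\tilde u(y)+|x-y|$ is preserved. The inequality in (b) holds because $\lambda$ and $f$ are bounded by $C$.

Now apply Proposition \ref{key} with $e=\sigma^{1/2}a$, where $|a|\leq1$, and scale back. We obtain
\[
\bigl|\langle\sigma^{1/2}D^{2}u\,\sigma^{1/2}a,a\rangle\bigr|\leq\frac{C}{\rho}\biggl(1+\int_{0}^{1}\frac{\omega(r)}{r}\der r\biggr)\quad\text{in }B_{\rho/2}.
\]
In this ball $\delta\leq C\rho$. Polarization in $a$ gives \eqref{C11}.
\end{proof}

Corollary \ref{cor} follows from the two theorems and from the comments after the definition of strong solution.

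\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix. Proofs of some technical results}

\begin{proof}[Proof of Lemma \ref{gauss}]
The identities below that involve $\Gamma v$ follow from \eqref{dynkin} when $v\in C^{2}_{b}$. By mollification, they hold a.e. in general.

Let $G_{s}$ and $\Pi_{r}$ be the averages by $W_{s}e$ and $Y'_{r}$. Then $P_{r}=G_{r}\Pi_{r}$ and
\[
\frac{\der}{\der s}G_{s}=\frac12\partial^{2}G_{s},\qquad\|\partial^{k}G_{s}g\|_{\infty}\leq C_{k}s^{-k/2}\|g\|_{\infty}.
\]
Since $p_{s}+sp_{s}''=z^{2}p_{s}/s$, we have
\begin{equation}\label{Qform}
Q_{t,b}=(I+bt\,\partial^{2})G_{bt}\Pi_{t}\ \text{ in case }(+),\qquad Q_{t,b}=\frac1t\int_{0}^{\infty}\exp(-r/t)\,G_{br/2}\Pi_{r}\,\der r\ \text{ in case }(-).
\end{equation}
The semigroup $G_{r/2}\Pi_{r}$ has generator $\Gamma-\frac14\partial^{2}$. Hence $Q_{t}-I=tQ_{t}(\Gamma-\frac14\partial^{2})$ in case $(-)$. Likewise $R_{t}-I=tR_{t}\Gamma$ and $P_{t}-I=t\overline{P}_{t}\Gamma$. It follows that
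\begin{equation}\label{Vform}
V_{t}=\partial^{2}P_{t}v+\overline{P}_{t}\Gamma v\ \text{ in case }(+),\qquad V_{t}=-\tfrac14\partial^{2}Q_{t}v+Q_{t}\Gamma v\ \text{ in case }(-).
\end{equation}

(i) The first claim follows from \eqref{Vform} with $\phi$ in place of $v$. Formula \eqref{dynkin} for $\phi(z)=|z|^{2}/(1+|z|^{2})$ gives $\E(1\wedge|Y_{r}|^{2})\leq Cr$, and the same bound holds for $Y'$. Together with $\E T=t$, $\E\xi^{2}\leq3t$ and the Cauchy--Schwarz inequality, this proves the second claim. For the third, note that $\uno_{\mathcal{B}}\leq C(\xi^{2}+1\wedge|Y'_{T}|^{2})$. Given $T$, the variables $\xi$ and $Y'_{T}$ are independent, and $\E[|\xi|^{k}\mid T]\leq C_{k}T^{k/2}$. Thus $\E[(1+|\xi|)\uno_{\mathcal{B}}]\leq C\,\E[T+T^{3/2}]\leq Ct$.

(ii) Let $N_{r}:=\partial^{2}P_{r}v$. Apply $\partial^{2}$ and $\partial^{4}$ to the identity $P_{s}v-P_{r}v=\int_{r}^{s}P_{r'}\Gamma v\,\der r'$, and let $s\to\infty$ in the second case. For all $r,s>0$ we get
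\begin{equation}\label{zyg}
\|N_{r}-N_{s}\|_{\infty}\leq C|\log(r/s)|,\qquad\|\partial^{4}P_{r}v\|_{\infty}\leq C/r.
\end{equation}
For $s\leq r$ we have $G_{s}\Pi_{r}=\Pi_{r-s}P_{s}$. This gives the first of the following bounds; the second follows from it by integration in $s$, together with \eqref{zyg}:
\begin{equation}\label{zyg2}
\|\partial^{4}G_{s}\Pi_{r}v\|_{\infty}\leq\frac Cr,\qquad\|\partial^{2}G_{s}\Pi_{r}v-N_{t}\|_{\infty}\leq C\bigl(1+|\log(r/t)|\bigr),\qquad\text{for }\frac r2\leq s\leq r.
\end{equation}
By \eqref{Qform} and \eqref{zyg2}, $\partial^{2}Q_{t}v=N_{t}+O(1)$ in case $(-)$. Now (ii) follows from \eqref{Vform}, \eqref{zyg} and $\|N_{1}\|_{\infty}\leq C$.

(iii) We differentiate \eqref{Qform} in $b$ and use \eqref{zyg2} and (ii). In case $(+)$, for $\frac12\leq b\leq1$,
\[
\frac1t\frac{\der}{\der b}Q_{t,b}v=\Bigl(\frac32\partial^{2}+\frac{bt}{2}\partial^{4}\Bigr)G_{bt}\Pi_{t}v=\frac32V_{t}+O(1),
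\]
and we take $b=1-\frac23\kappa$. In case $(-)$, for $1\leq b\leq2$,
\[
\frac1t\frac{\der}{\der b}Q_{t,b}v=\int_{0}^{\infty}\frac{r}{4t^{2}}\exp(-r/t)\,\partial^{2}G_{br/2}\Pi_{r}v\,\der r=\frac14N_{t}+O(1)=-V_{t}+O(1),
\]
and we take $b=1+\kappa$.

(iv) We have $(I-R_{t})V_{t}=t^{-1}(Q_{t}-I)(I-R_{t})v=(I-Q_{t})R_{t}\Gamma v$.

(v) In case $(+)$, $V_{r}=\partial^{2}P_{r}v+r^{-1}(P_{r}v-v)$. For smooth $v$ this gives
\[
r\frac{\der}{\der r}V_{r}=(r\partial^{2}P_{r}+P_{r}-\overline{P}_{r})\Gamma v=(Q_{r}-\overline{P}_{r})\Gamma v.
\]
In case $(-)$, differentiating the exponential weight in \eqref{Qform} gives $r\frac{\der}{\der r}Q_{r}=Q_{r}^{2}-Q_{r}$. Hence $r\frac{\der}{\der r}V_{r}=Q_{r}V_{r}-V_{r}$. It remains to integrate over $[t,t']$.

(vi) Use $1\leq3\exp(-r/t)$ for $r\leq t$, and $p_{r/2}\leq\sqrt2\,p_{r}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) We use the classical example for the Poisson equation. Since $\omega$ is concave, $k(x):=\omega(|x|)x_{1}x_{2}/|x|^{2}$ has modulus $C\omega$. Let $h:=c(\omega(1)+k)\geq0$, with $c>0$ small. Then $h$ has modulus $\omega$. The solution of $u-\Delta u=h$ in $B_{1}$ with zero boundary values satisfies $|Du|<1$, so it is the solution of \eqref{hjb}. Put
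\[
w(x):=x_{1}x_{2}\psi(|x|),\qquad\psi(r):=-\int_{r}^{1}s^{-d-3}\int_{0}^{s}t^{d+1}\omega(t)\,\der t\,\der s.
\]
Then $w\in C^{1}(B_{1})$, $w(0)=0$, $Dw(0)=0$ and $\Delta w=k$. The Laplacian of $u+cw$ is Lipschitz, so $u+cw\in C^{2}(B_{1})$. By concavity, $\psi'(s)\geq\omega(s)/((d+3)s)$, and hence $\psi(r)\to-\infty$ as $r\to0$. Therefore neither $w$ nor $u$ is $C^{1,1}$ near the origin.

(ii) Let $h:=2d+\frac34-|x|^{2}$. Let $u:=\frac34-|x|^{2}$ for $|x|\leq\frac12$, and $u:=(1-|x|)^{+}$ for $|x|\geq\frac12$. Then $u\in C^{1,1}(B_{1})\setminus C^{2}(B_{1})$. In $B_{1/2}$ we have $\lambda[u]=0$ and $|Du|<1$. For $\frac12<|x|<1$ we have $|Du|=1$ and
\[
\lambda[u]=2d-\frac{d-1}{|x|}-\Bigl(|x|-\frac12\Bigr)^{2}>0.
\]

(iii) Choose a unit vector $n$ with $\sigma n=0$ and $\langle n,e\rangle\neq0$. Let $\set=B_{1}$ and $u=\varphi=-\min\{|\langle n,x\rangle|,2\}$. In $\set$ we have $\Gamma u=0$, $\lambda[u]=-u\geq0$, and $|D^{-}u|=1$ everywhere. So $u$ is a strong solution. Its second derivative in the direction $e$ is a non-zero measure carried by a hyperplane.

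(iv) Let $\set=B_{1}\setminus\{0\}$, $\Gamma=\Delta$, $h=1$ and $u=\varphi=\min\{|x|,1\}$. In $\set$ we have $|Du|=1$ and $\lambda[u]\geq(d-1)/|x|$, so $u$ is a strong solution. Moreover, $D^{2}u$ has the eigenvalue $1/|x|$, and $\delta(x)=|x|$ near the origin.
\end{proof}

\end{document}
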